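\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\vlow}{\underline{v}}
\newcommand{\Vlow}{\underline{V}}

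\title{The Identifying Power of Sampled Prompts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The prevalence of a latent label can be bounded from the answers of calibrated language models to $M$ repeated prompts. Existing sharp bounds use at most that the prompts are exchangeable. We ask how much more is identified when the analyst draws the prompts at random, and which part of the data carries the gain. Errors remain arbitrarily dependent across models. Under a regularity condition, the exchangeable bound exceeds its infinite-prompt limit by $V/(2M)$ to first order, for an explicit constant $V$. The sharp bound for sampled prompts exceeds it by $\pi^2V/(6M^2)$. Thus $M$ sampled prompts do the work of $3M^2/\pi^2$ exchangeable ones, whatever the number of models, their accuracy or their dependence. When two or more models contribute to the bound, the faster rate requires a record of which models agreed on the same prompt. Storing only each model's count returns the rate to $1/M$, and we find that constant too. With $n$ items, we determine the smallest excess of any honest confidence bound, including its constant.
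\end{abstract}

\section{Introduction}

\citet{CRT} study the prevalence $\theta=\Prob(X^*=1)$ of a latent binary label when $J$ named large language models (LLMs) each answer $M$ versions of the same question. The data for one item are a matrix $R\in\{0,1\}^{J\times M}$. It can be reduced to the column-pattern histogram $N$, where $N_y$ is the number of prompts with answer pattern $y\in\{0,1\}^J$. It can be reduced further to the model counts $T_j=\sum_mR_{jm}$. Lower bounds on each model's sensitivity and specificity give sharp bounds on $\theta$, and under prompt exchangeability the reduction to $N$ is lossless.

An analyst who draws prompts at random knows more than exchangeability. She knows that the panel could have been continued indefinitely. This paper asks what that knowledge is worth, and whether it survives the reduction from $N$ to $T$. Table~\ref{tab:rates} gives the answer.

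\begin{table}[ht]
\centering\small
\caption{Excess of the sharp upper bound over its infinite-prompt limit}
\label{tab:rates}
\begin{tabular}{llll}
\toprule
Prompts & Object stored & Leading term & Result\\
\midrule
Exchangeable only & $R$, $N$ or $T$ & $V/(2M)$ & Proposition~\ref{prop:ex}\\
Sampled, shared by all models & $T$ & $(V-\Vlow)/(2M)$ & Theorem~\ref{thm:T}\\
Sampled, shared by all models & $R$ or $N$ & $\pi^2V/(6M^2)$ & Theorem~\ref{thm:N}\\
Sampled separately for each model & $R$ or $T$ & $\pi^2V^{\sep}/(6M^2)$ & Theorem~\ref{thm:sep}\\
\bottomrule
\end{tabular}
\end{table}

The limiting bound classifies items by a weighted vote of the models. The constant $V$ is the prompt-to-prompt variance of that vote, integrated over the items on which the expected vote is tied. The constant $\Vlow$ uses instead the smallest variance compatible with each model's own response rate. The lower bound behaves symmetrically.

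\paragraph{Paper Contributions}
\begin{enumerate}[leftmargin=1.6em,itemsep=1pt]
\item An exchange rate. Sampling changes the rate from $M^{-1}$ to $M^{-2}$, and the same constant $V$ governs both. Hence $M$ sampled prompts match $3M^2/\pi^2$ exchangeable ones in every regular population (Corollary~\ref{cor:rate}).
\item The exact cost of counting. With model-specific calibration and exchangeability alone, reducing $N$ to $T$ loses nothing. With sampled prompts it loses a full order of convergence as soon as two models carry weight (Theorem~\ref{thm:T}). Agreement patterns therefore matter even when none of them is calibrated.
\item An attainable efficiency bound. With $n$ items, the best honest confidence bound has excess $\pi^2V/(6k^2)$ for an explicit effective number of prompts $k(n,M)$ (Theorem~\ref{thm:inference}).
\item A design comparison. If each model receives its own prompts, the variance of the vote is replaced by the largest single model's contribution to it (Theorem~\ref{thm:sep}).
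\end{enumerate}

\section{Relation to the literature}

\emph{Calibrated panels.} The model, the summaries and the notion of coarsening loss are those of \citet{CRT}. Their bounds are sharp under their assumptions; we add one restriction that the analyst can enforce by design. The gap between finite and infinite exchangeability is classical \citep{DF}. Our dual representation is standard, and a similar one is used by \citet{BF} to aggregate classifiers.

\emph{Binomial mixtures and short panels.} It is well known that $M$ conditionally independent binary trials identify $M$ moments of their success probability. \citet{DR} use this to bound segregation indices, and \citet{KW} to bound the share of discriminating employers. For repeated LLM calls, \citet{Liu} bounds majority-vote accuracy from two moments, \citet{SS} bound pass@$k$, and \citet{Ye} constructs confidence regions for binomial mixtures. \citet{CFHN} bound the rates at which identified sets shrink with panel length. The $1/M$ term in Proposition~\ref{prop:ex} is the familiar bias from treating noisy draws as exact \citep{GJ}. To our knowledge, the exact asymptotics of the sharp sets, and the separation between $N$ and $T$, are new.

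\emph{Nonsmooth functionals.} Pairing polynomial approximation with moment matching is due to \citet{LNS} and \citet{CL}. For binomial mixtures, \citet{TKV} and \citet{VKVK} obtain worst-case Wasserstein rates $M^{-1}$ and $(M\log n)^{-1/2}$. Theorem~\ref{thm:inference} finds the squares of these rates at a fixed regular multinomial mixture, with the exact constant throughout the transition between them.

\emph{One-sided approximation.} The number $\pi^2/6$ comes from the extremal entire majorant of $x_+$ \citep{Littmann}, a function of Beurling--Selberg type \citep{Vaaler}. \citet{MM} treat one-sided polynomial approximation of truncated powers on an interval. We need a weighted version on the simplex, which we prove by a nonstationary-phase argument. The differential equations used for Theorem~\ref{thm:T} are of the kind studied by \citet{GKZ}.

\section{Framework and identified sets}

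\subsection{Sampled prompts}

Let $\Delta$ be the simplex of distributions on the $D=2^J$ answer patterns, with vertices $e_y$. For $q\in\Delta$, let $P_j(q)=\sum_yy_jq_y$ and $P=(P_1,\dots,P_J)$.

\begin{assumption}[Sampled prompts]\label{ass:sampled}
Each item has a label $X^*$ and a response distribution $Q\in\Delta$. Given $(X^*,Q)$, the columns of $R$ are independent with law $Q$.
\end{assumption}

This holds if, for each item, prompts and seeds are drawn independently from a fixed distribution, and each prompt is sent to all models in fresh sessions. It is not conditional independence given the truth, because the joint law of $(X^*,Q)$ is unrestricted. All models may be wrong about an item on every prompt.

Write $G$ for the true law of $Q$ and $G_M$ for the law of $N/M$. We maintain the model-specific calibration of \citet{CRT}, with known constants:
\[
\E[T_j/M\mid X^*=1]\ge a_j,\qquad \E[1-T_j/M\mid X^*=0]\ge b_j,\qquad j\le J.
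\]
Put $c_j=1-b_j$. For a law $H$ on $\Delta$, define, with inequalities read coordinatewise,
\begin{equation}\label{eq:Theta}
\Theta(H)=\Bigl\{\int\eta\,dH:\ 0\le\eta\le1,\ \int\eta\,(P-a)\,dH\ge0,\ \int(1-\eta)(c-P)\,dH\ge0\Bigr\}.
\end{equation}
Let $u(H)=\sup\Theta(H)$, with $\sup\emptyset=-\infty$. Infinitely many prompts would reveal $Q$ and give the bound $u=u(G)$.

\begin{proposition}[Sharp sets]\label{prop:sets}
Under exchangeability alone, the sharp set is $\Theta^{\ex}_M=\Theta(G_M)$, whether $R$, $N$ or $T$ is stored. Under Assumption~\ref{ass:sampled}, the sharp set from $U\in\{N,T\}$ is
\[
\Theta^U_M=\bigcup\{\Theta(H):\ U\text{ has the same law under }H\text{ as under }G\}.
\]
For $U=N$, the condition says that $H$ and $G$ agree on the space $\calP_M$ of polynomials of degree at most $M$. Moreover, $\Theta(G)\subseteq\Theta^N_M\subseteq\Theta^T_M\subseteq\Theta^{\ex}_M$.
\end{proposition}

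\begin{proof}
Under exchangeability, $\eta=\Prob(X^*=1\mid N)$ is unrestricted. Since $T/M=P(N/M)$, calibration is \eqref{eq:Theta} with $H=G_M$. Replacing $\eta$ by its conditional mean given $P$ shows that $\Theta(H)$ depends only on the law of $P$. So $\Theta(G_M)$ depends only on the law of $T$.

Under Assumption~\ref{ass:sampled}, take $\eta=\Prob(X^*=1\mid Q)$, which does not affect the law of the data. The multinomial probabilities span $\calP_M$. The last inclusion holds because sampled prompts are exchangeable.
\end{proof}

We write $u^N_M\le u^T_M\le u^{\ex}_M$ for the upper endpoints. Results for lower endpoints follow on replacing $(X^*,R,a,b)$ by $(1-X^*,1-R,b,a)$ in both assumptions and conclusions.

\subsection{The weighted vote and its margin}

For multipliers $z=(z^1,z^0)\in\R^{2J}_+$, set
\[
\ell_z=z^0\cdot(c-P),\qquad s_z=1+z^1\cdot(P-a)-\ell_z,\qquad L(z,H)=\int\bigl[\ell_z+(s_z)_+\bigr]\,dH.
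\]

\begin{assumption}[Regular margin]\label{ass:regular}
\textup{(i)} Under $G$, some $\eta$ satisfies all $2J$ calibration inequalities in \eqref{eq:Theta} strictly.
\textup{(ii)} $L(\cdot,G)$ has a unique minimizer $z^*$. The function $s=s_{z^*}$ takes both signs on $\Delta$, and $s_y:=s(e_y)\ne0$ for every $y$.
\textup{(iii)} $G$ has a continuous density $f$ on $\{q\in\Delta:|s(q)|\le t_0\}$ for some $t_0>0$. Also $G\ge c_0\,m$ for some $c_0>0$, where $m$ is a Dirichlet$(\tau,\dots,\tau)$ law with $\tau\ge1$.
\end{assumption}

The function $s=\beta_0+\sum_j\beta_jP_j$ is an expected weighted vote, with weights $\beta_j\ge0$. Its \emph{margin} is $S_0=\{s=0\}$. Away from the margin, $G$ may have atoms, for instance at items where the models are always unanimous.

Write $\delta(s)\,dq$ for surface measure on $S_0$ divided by $|\nabla s|$, and let $\nu=f\,\delta(s)\,dq$. The margin meets the interior of the convex set $\Delta$. Hence $\nu\ne0$, and the corresponding measure on a nearby hyperplane $\{s'=t\}$ converges weakly to $\nu$ as $(s',t)\to(s,0)$. Define
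\[
\kappa(q)=\sum_yq_ys_y^2,\qquad v(q)=\kappa(q)-s(q)^2,\qquad \vlow(p)=\min\{v(q):P(q)=p\},
\]
\begin{equation}\label{eq:V}
V=\int v\,d\nu,\qquad \Vlow=\int\vlow(P)\,d\nu .
\end{equation}
Thus $v(q)$ is the variance of the vote on one prompt. The function $\vlow$ is continuous, because $s$ depends only on $P$ and minimizing $\kappa$ is a linear program. On the margin, $v=\kappa\ge\vlow(P)\ge\min_ys_y^2>0$.

\begin{remark}[Regular populations exist for every $J$]
Let $G$ have a positive continuous density. Take positive weights $\beta$ and a hyperplane $\beta\cdot P=t$ that cuts $\Delta$ and avoids its vertices. Set $a=\E[P\mid\beta\cdot P>t]$ and take $b$ small. An $\eta$ supported near the all-ones vertex gives (i). Complementary slackness with $\eta=\1\{\beta\cdot P>t\}$ shows that the unique minimizer has $z^0=0$ and $s=(\beta\cdot P-t)/(\beta\cdot a-t)$.
\end{remark}

Assumptions~\ref{ass:sampled} and~\ref{ass:regular} are maintained from here on, except where stated. The objects $J,G,a,b$ are fixed, and $C$ denotes a constant that may change from line to line.

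\begin{lemma}[Duality and stability]\label{lem:dual}
For every $H$, $u(H)=\inf_zL(z,H)$. If continuous functions $\Lambda_M$ satisfy $|\Lambda_M(z)-L(z,G)|\le o(1)(1+|z|)$ uniformly in $z$, then they have minimizers for large $M$, and these converge to $z^*$.
\end{lemma}

\begin{proof}
The Lagrangian of \eqref{eq:Theta} is $\int(\ell_z+\eta s_z)\,dH$. It is affine in each argument, and the set of $\eta$ is convex and weak$^*$ compact. Sion's minimax theorem gives the first claim. Assumption~\ref{ass:regular}(i) gives $L(z,G)\ge|z|/C$. So minimizers of $\Lambda_M$ exist and stay bounded, and every limit point minimizes $L(\cdot,G)$.
\end{proof}

The integrand of $L$ is $C(1+|z|)$-Lipschitz. The lemma therefore applies to $\Lambda_M=\sup_{H\in\calH_M}L(\cdot,H)$ whenever every sequence $H_M\in\calH_M$ converges weakly to $G$.

\section{Identification from model counts}

\subsection{The exchangeable benchmark}

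Let $Z$ be standard normal and put $\gamma(x,v)=\E(x+\sqrt v Z)_+-x_+\ge0$. Since $\int[(x+t)_+-x_+-t\1\{x>0\}]\,dx=t^2/2$,
\begin{equation}\label{eq:gamma}
\int\gamma(x,v)\,dx=v/2 .
\end{equation}

\begin{lemma}[Gaussian limit at the margin]\label{lem:gauss}
Let $s_M\to s$ be affine functions and let $Q\sim H_M$. Define the measures
\[
\mu_M=\sqrt M\,\mathrm{Law}\bigl(\sqrt M s_M(Q),\,Q\bigr),\qquad
\hat\mu_M=\sqrt M\,\mathrm{Law}\bigl(\sqrt M s_M(N/M),\,T/M\bigr).
\]
Suppose $\mu_M\to\mu$ vaguely on $\R\times\Delta$, and $\mu_M\{|x|\le r\}\le Cr$ for all $r\ge1$. Then
\[
M\,\E\bigl[s_M(N/M)_+-s_M(Q)_+\bigr]\to\int\gamma(x,v(q))\,d\mu,
\]
and $\hat\mu_M$ converges vaguely to the image of $\mu$ under the random map $(x,q)\mapsto(x+\sqrt{v(q)}Z,P(q))$. If $H_M=G$, the hypotheses hold with $\mu=dx\otimes\nu$.
\end{lemma}

\begin{proof}
Given $Q=q$, the variable $W=\sqrt M\,[s_M(N/M)-s_M(q)]$ is a normalized sum of bounded, centered, independent terms. Hoeffding's inequality gives $\Prob_q(|W|>t)\le2e^{-t^2/C}$. Along any sequence $q_M\to q$, the central limit theorem gives $(W,T/M)\Rightarrow(\sqrt{v(q)}Z,P(q))$.

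Let $h$ be continuous with compact support. It follows that $\E_q[(x+W)_+-x_+]$ and $\E_qh(x+W,T/M)$ converge to their Gaussian counterparts locally uniformly in $(x,q)$. Both are bounded in absolute value by $Ce^{-x^2/C}$. Integrate them against $\mu_M$, using the growth bound for the tails. The last claim follows from the coarea formula and the continuity of the margin measure.
\end{proof}

\begin{proposition}[Exchangeable prompts]\label{prop:ex}
$u^{\ex}_M=u+V/(2M)+o(1/M)$.
\end{proposition}

\begin{proof}
Let $z_M$ minimize $L(\cdot,G_M)$, so that $z_M\to z^*$. Then
\[
L(z_M,G_M)-L(z_M,G)\ \le\ u^{\ex}_M-u\ \le\ L(z^*,G_M)-L(z^*,G).
\]
The affine term $\ell_z$ cancels on each side. By Lemma~\ref{lem:gauss} and \eqref{eq:gamma}, both sides are $V/(2M)+o(1/M)$.
\end{proof}

\subsection{The exact cost of counting}

Under sampling, part of the dispersion of $T/M$ is known to be noise. The counts do not reveal how much, because they do not reveal how the models covary within a prompt. Only the smallest possible amount can be removed.

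\begin{theorem}[Model counts]\label{thm:T}
$u^T_M=u+(V-\Vlow)/(2M)+o(1/M)$. Moreover, $V>\Vlow$ if and only if at least two of $\beta_1,\dots,\beta_J$ are nonzero.
\end{theorem}

\begin{proof}
\emph{Step 1: upper bound.} Let $H_M$ give $T$ the same law as $G$ does. The integrand of $L$ is a function of $P$, so
\[
u(H_M)\le L(z^*,H_M)=L(z^*,G_M)-\E_{H_M}\bigl[s(N/M)_+-s(Q)_+\bigr].
\]
The first term is $u+V/(2M)+o(1/M)$. We must show that $M$ times the expectation has lower limit at least $\Vlow/2$.

Form $\mu_M$ and $\hat\mu_M$ under $H_M$, with $s_M=s$. The measure $\hat\mu_M$ is the same as under $G$. Hence it converges vaguely to $dx\otimes\nu_P$, where $\nu_P$ is the image of $\nu$ under $P$. By Hoeffding's inequality it also satisfies $\hat\mu_M\{|x|\le r\}\le Cr$ for $r\ge1$. Chebyshev's inequality gives $\mu_M\{|x|\le r\}\le2\hat\mu_M\{|x|\le r+C\}$. So every subsequence has a further subsequence to which Lemma~\ref{lem:gauss} applies. Its limit $\mu$ is carried by $\R\times S_0$.

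Let $\tilde\mu$ be the image of $\mu$ under the random map
\[
(x,q)\mapsto\Bigl(x+\sqrt{v(q)-\vlow(P(q))}\,Z,\ P(q)\Bigr).
\]
By Lemma~\ref{lem:gauss}, adding independent normal noise of variance $\vlow(p)$ turns $\tilde\mu$ into $dx\otimes\nu_P$. In particular, $\tilde\mu$ gives no mass to $\nu_P$-null sets of $p$, so we can write $\tilde\mu=\tilde\mu_p(dx)\,\nu_P(dp)$. For almost every $p$, the convolution of $\tilde\mu_p$ with the centered normal law of variance $\vlow(p)>0$ is Lebesgue measure. This convolution determines the Laplace transform of $e^{-x^2/(2\vlow(p))}\tilde\mu_p(dx)$. Therefore $\tilde\mu_p$ is itself Lebesgue measure.

Finally, $\gamma(x,v)=\E\,\gamma(x+\sqrt{v-\vlow}\,Z,\vlow)+\gamma(x,v-\vlow)$, and the last term is nonnegative. Thus
\[
\int\gamma(x,v(q))\,d\mu\ \ge\ \int\gamma(x,\vlow(p))\,d\tilde\mu\ =\ \Vlow/2.
\]

\emph{Step 2: an identity for the law of $T$.} Regard $\pi_t(q)=\Prob(T=t\mid Q=q)$ as a homogeneous polynomial of degree $M$ on $\R^D$. Its generating function is
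\[
\sum_t\pi_t(q)\zeta^t=\Bigl(\sum_yq_y\zeta^y\Bigr)^M .
\]
If four patterns satisfy $y^1+y^2=y^3+y^4$, differentiation shows that the Hessian satisfies $\pi_t''[e_{y^1},e_{y^2}]=\pi_t''[e_{y^3},e_{y^4}]$. Put $w=e_{y^1}+e_{y^2}-e_{y^3}-e_{y^4}$ and
\[
\calS_wF=F''[e_{y^1}-q,\,e_{y^2}-q]-F''[e_{y^3}-q,\,e_{y^4}-q].
\]
Both $\partial_w$ and $\calS_w$ differentiate only along $\Delta$. Euler's relation $\pi_t''[q,w]=(M-1)\partial_w\pi_t$ gives
\begin{equation}\label{eq:pde}
\partial_w\pi_t+\frac{1}{M-1}\,\calS_w\pi_t=0\qquad\text{for every }t.
\end{equation}

These vectors $w$ span $\mathcal W=\{w:\sum_yw_y=0,\ \sum_yy\,w_y=0\}$. Indeed, for each $y$ with at least two ones, take $y^1=y$, $y^2=0$, and split $y$ into nonzero patterns $y^3,y^4$. The resulting $D-J-1=\dim\mathcal W$ vectors form a triangular system, hence a basis. Sums over $w$ below run over this basis.

\emph{Step 3: an observationally equivalent population.} Fix $\varepsilon\in(0,1)$. There is a smooth map $q^\circ:(0,1)^J\to\operatorname{int}\Delta$ with $P(q^\circ(p))=p$ and $v(q^\circ(p))\le\vlow(p)+\varepsilon$. To obtain it near one point, mix a minimizer with a little of the product law and extend affinely. A partition of unity glues the local maps, since $P$ and $\kappa$ are linear.

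Choose a smooth $A$, compactly supported in $\operatorname{int}\Delta\cap\{|s|<t_0\}$, with $0\le A\le(1-\varepsilon)f$ and $\int(f-A)\,\delta(s)\,dq\le C\varepsilon$. For $0\le r\le1-\varepsilon$, let $A_r\,dq$ be the image of $A\,dq$ under
\[
\Phi_r(q)=(1-r)q+r\,q^\circ(P(q)).
\]
This map preserves $P$ and is a diffeomorphism of $\operatorname{int}\Delta$ onto its image. Its velocity field, $(q^\circ(P(q))-q)/(1-r)$, takes values in $\mathcal W$. Integrating the continuity equation over $r$ gives
\[
g:=A_{1-\varepsilon}-A=-\sum_w\partial_wB_w,
\]
where each $B_w$ is smooth and compactly supported in $\operatorname{int}\Delta$.

Let $\calS_w^*$ be the formal adjoint of $\calS_w$, and define
\[
H_M=G+\Bigl(g+\frac1{M-1}\sum_w\calS_w^*B_w\Bigr)dq .
\]
Integration by parts and \eqref{eq:pde} give $\int\pi_t\,dH_M=\int\pi_t\,dG$ for all $t$. Also $G+g\,dq\ge\varepsilon c_0m$, while the remaining term is $O(1/M)$ on a fixed compact subset of the interior. So for large $M$, $H_M$ is a probability law that gives $T$ exactly its true distribution.

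\emph{Step 4: its bound.} Adding $g\,dq$ does not change the law of $P$. Hence $L(z,H_M)=L(z,G)+E(z)/(M-1)$, where
\[
E(z)=\sum_w\int(s_z)_+\,\calS_w^*B_w\,dq
\]
is continuous and $O(1+|z|)$. Lemma~\ref{lem:dual} gives $u(H_M)\ge u+E(z^*)/M+o(1/M)$.

In the sense of distributions, $\calS_w(s_+)=(s_{y^1}s_{y^2}-s_{y^3}s_{y^4})\,\delta(s)$. Squaring the identity $s_{y^1}+s_{y^2}=s_{y^3}+s_{y^4}$ shows that the coefficient equals $-\frac12\partial_w\kappa$. The vector $w$ is tangent to the margin, so we may integrate by parts within the margin:
\[
E(z^*)=-\frac12\int\kappa\,g\,\delta(s)\,dq
=\frac12\int(\kappa-\kappa\circ\Phi_{1-\varepsilon})\,A\,\delta(s)\,dq
\ \ge\ \frac{1-\varepsilon}2\int\bigl(v-\vlow(P)-\varepsilon\bigr)A\,\delta(s)\,dq .
\]
The right side tends to $(V-\Vlow)/2$ as $\varepsilon\to0$. This proves the expansion.

\emph{Step 5: positivity.} If only $\beta_j$ is nonzero, then $v=\beta_j^2P_j(1-P_j)=\vlow(P)$. If $\beta_i\beta_j\ne0$ with $i\neq j$, take $y^2=0$ and let $y^3,y^4$ be the $i$th and $j$th unit patterns. Then $\partial_w\kappa=2\beta_i\beta_j\ne0$. So $v>\vlow(P)$ throughout the interior of $\Delta$, and $V>\Vlow$.
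\end{proof}

\begin{remark}[Two models]
For $J=2$, $v-\vlow(P)=2\beta_1\beta_2\min\{q_{00},q_{11}\}$. The leading term is therefore $M^{-1}\beta_1\beta_2\int\min\{q_{00},q_{11}\}\,d\nu$. It comes from marginal items on which the two models sometimes both say yes and sometimes both say no. Counts cannot distinguish these two prompts from two opposite disagreements.
\end{remark}

\section{Identification from the pattern histogram}

\subsection{What polynomials of a given degree can detect}

We use the following facts \citep{DX}. Let $\calV_l$ be the orthogonal complement of $\calP_{l-1}$ in $\calP_l$, in $L^2(m)$. In the coordinates $(q_y)_{y\ne0}$, the operator
\[
\calL=\sum_{y,y'}q_y(\1\{y=y'\}-q_{y'})\,\partial_y\partial_{y'}+\tau\sum_y(1-Dq_y)\,\partial_y
\]
is symmetric on $C^\infty(\Delta)\subset L^2(m)$, and it acts on $\calV_l$ as $-l(l+D\tau-1)$. Its principal part defines
\[
\Gamma(\psi)=\sum_yq_y(\partial_y\psi)^2-\Bigl(\sum_yq_y\partial_y\psi\Bigr)^2 .
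\]
Note that $\Gamma(s)=v$. This is why the constant $V$ will appear again.

By Markov's derivative inequality, any $F\in\calP_l$ keeps half its maximum modulus on a relative ball of radius $(1+l)^{-2}/C$. Hence
\begin{equation}\label{eq:nik}
\|F\|_\infty\le C(1+l)^C\,\|F\|_{L^1(m)}.
\end{equation}
Let $\Pi_k$ be the orthogonal projection onto $\calP_k$.

\begin{lemma}[Resolution]\label{lem:res}
Let $A$ and $\psi$ range over bounded subsets of $C^\infty(\Delta)$, with $\psi$ real. Fix $\varepsilon>0$ and $r\ge1$. Uniformly as $k\to\infty$:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em,itemsep=1pt]
\item if $\Gamma(\psi)\le1-\varepsilon$ on $\Delta$, then $\|(I-\Pi_k)(Ae^{ik\psi})\|_\infty=O(k^{-r})$;
\item if $\Gamma(\psi)\ge1+\varepsilon$ on the support of $A$, then $\|\Pi_k(Ae^{ik\psi})\|_\infty=O(k^{-r})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $l>k$ in case (a) and $l\le k$ in case (b), and put $K=\max\{k,l\}$. The function
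\[
\omega=\bigl[l(l+D\tau-1)-k^2\Gamma(\psi)\bigr]/K^2
\]
is bounded in $C^\infty$. For large $k$ it satisfies $|\omega|\ge\varepsilon/2$ on the support of $A$. For smooth $B$,
\[
\bigl(\calL+l(l+D\tau-1)\bigr)(Be^{ik\psi})=e^{ik\psi}\,(K^2\omega B+K\mathcal DB),
\]
where $\mathcal D$ is a second-order differential operator with coefficients bounded in $C^\infty$. The left side is orthogonal to every $Y\in\calV_l$. Taking $B=A/\omega$ gives
\[
\int Ae^{ik\psi}\,Y\,dm=-\frac1K\int\mathcal D(A/\omega)\,e^{ik\psi}\,Y\,dm .
\]
The new amplitude is bounded in $C^\infty$ and supported within the support of $A$, so the step can be repeated. The component of $Ae^{ik\psi}$ in $\calV_l$ therefore has $L^2$ norm $O(K^{-r'})$ for every $r'$. Apply \eqref{eq:nik} and sum over $l$.
\end{proof}

\subsection{Validity and sharpness of the quadratic rate}

\begin{proposition}[Majorants and least favorable populations]\label{prop:approx}
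Fix $\varepsilon>0$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em,itemsep=1pt]
\item There are uniformly bounded $F_k\in\calP_k$ with $F_k\ge s_+$ on $\Delta$ and
\[
\limsup_k\,k^2\int(F_k-s_+)\,dG\le\pi^2V/6+\varepsilon .
\]
\item There are laws $H_k=G+g_km$, with $g_k$ uniformly bounded and $\Pi_kg_k=0$, such that
\[
\liminf_k\,k^2\,[u(H_k)-u]\ge\pi^2V/6-\varepsilon .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to obtain both bounds with errors that vanish as $\varepsilon\to0$.

\emph{(a)} We first recall the extremal majorant of $x_+$ \citep{Littmann}. The function
\[
\mathfrak B_0(x)=\frac{\cos^2\pi x}{\pi^2}\Bigl[1+x\sum_{l\ge0}(x-l-\tfrac12)^{-2}\Bigr]
\]
is entire of exponential type $2\pi$. The partial-fraction expansion of $\sec^2$ gives, for real $x$,
\[
\mathfrak B_0(x)-x_+=\frac{\cos^2\pi x}{\pi^2}\Bigl[1-|x|\sum_{l\ge0}(|x|+l+\tfrac12)^{-2}\Bigr].
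\]
By the midpoint rule, this gap is nonnegative and $O(x^{-2})$. It vanishes at the half-integers. Its second derivative is $\mathfrak B_0''$ minus a unit mass at zero, so its Fourier transform at angular frequency $|\xi|\ge2\pi$ is $\xi^{-2}$. Poisson summation over the half-integers shows that its integral is $-\sum_{l\ne0}(-1)^l/(2\pi l)^2=1/24$.

Rescale by setting $\mathfrak B(x)=2\pi\mathfrak B_0(x/2\pi)$. This function has type $1$, and its gap $\mathfrak e=\mathfrak B-x_+$ satisfies
\[
0\le\mathfrak e(x)\le\frac{C}{1+x^2},\qquad\int\mathfrak e=\frac{\pi^2}6 .
\]

We now transfer it to the simplex. Since $\kappa>0$ on $\Delta$, the functions
\[
\psi_0=\frac{s}{\sqrt{(1+\varepsilon)\kappa}},\qquad\rho=\sqrt{(1+\varepsilon)\kappa+Ks^2},\qquad\psi=\frac s\rho=\frac{\psi_0}{\sqrt{1+K\psi_0^2}}
\]
are smooth for any $K>0$. We have $\Gamma(\psi)=(1+K\psi_0^2)^{-3}\Gamma(\psi_0)$, and $\Gamma(\psi_0)=1/(1+\varepsilon)$ on the margin. So we can fix $K$ large enough that $\max_\Delta\Gamma(\psi)<1$. Put
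\[
\tilde F_k=\frac\rho k\,\mathfrak B(k\psi)=s_++\frac\rho k\,\mathfrak e(k\psi)\ \ge\ s_+ .
\]

The function $[\mathfrak B(x)-\mathfrak B(0)-\mathfrak B'(0)x]/x^2$ is square integrable and of type $1$. By the Paley--Wiener theorem it equals $\int_{-1}^1e^{i\xi x}\chi(\xi)\,d\xi$ for some $\chi\in L^2$. Therefore
\[
\tilde F_k=\frac{\mathfrak B(0)}k\,\rho+\mathfrak B'(0)\,s+k\int_{-1}^1\rho\psi^2e^{ik\xi\psi}\chi(\xi)\,d\xi .
\]
Lemma~\ref{lem:res}(a), applied with the phases $\xi\psi$ for $|\xi|\le1$, gives $d_k:=\|(I-\Pi_k)\tilde F_k\|_\infty=O(k^{-3})$. Then $F_k=\Pi_k\tilde F_k+d_k$ is a uniformly bounded polynomial majorant of $s_+$, and
\[
k^2\int(F_k-s_+)\,dG=k\int\rho\,\mathfrak e(ks/\rho)\,dG+O(1/k).
\]
The region outside any fixed neighborhood of the margin contributes $O(1/k)$. Near the margin, use the coarea formula, substitute $x=ks$, and apply dominated convergence. The limit is
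\[
\iint\rho\,\mathfrak e(x/\rho)\,dx\,d\nu=\frac{\pi^2}6\int\rho^2\,d\nu=(1+\varepsilon)\frac{\pi^2V}6 .
\]

\emph{(b)} We gather the mass near the margin into thin layers, spaced slightly too closely for $\calP_k$ to detect. Now let $\rho=(1-\varepsilon)\sqrt\kappa$, so that $\Gamma(s/\rho)=(1-\varepsilon)^{-2}$ on the margin. Choose a smooth $A\ge0$, compactly supported in $\operatorname{int}\Delta$, with three properties: $Am\le G$; $\Gamma(s/\rho)\ge1+\varepsilon$ on the support of $A$; and the margin measure $\nu_A$ of $Am$ has total mass within $\varepsilon$ of that of $\nu$.

With $l_0=\lceil1/\varepsilon\rceil$, let
\[
\varphi(x)=2(1-\varepsilon)\sum_{l=1}^{l_0}\Bigl(1-\frac l{l_0+1}\Bigr)(-1)^l\cos lx .
\]
Nonnegativity of the Fej\'er kernel gives $\varphi\ge-(1-\varepsilon)$. Let $\Psi$ be the periodic, mean-zero solution of $\Psi''=\varphi$. As $\varepsilon\to0$,
\[
\Psi(0)\to2\sum_{l\ge1}(-1)^{l+1}/l^2=\pi^2/6 .
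\]

Let $\calH_k$ be the set of laws $G+gm$ with $\Pi_kg=0$ and $|g|\le\|A\|_\infty\|\varphi\|_\infty+1$. The corresponding set of $g$ is convex and weak$^*$ compact. Sion's theorem gives
\[
\sup_{H\in\calH_k}u(H)=\inf_z\Lambda_k(z),\qquad\Lambda_k(z)=\sup_{H\in\calH_k}L(z,H).
\]
Members of $\calH_k$ converge weakly to $G$, by the Weierstrass theorem. So by Lemma~\ref{lem:dual} the infimum is attained at some $z_k\to z^*$. Put $\psi_k=s_{z_k}/\rho$ and
\[
g=(I-\Pi_k)\bigl(A\,\varphi(k\psi_k)\bigr).
\]
Lemma~\ref{lem:res}(b), applied with the phases $\pm l\psi_k$ for $1\le l\le l_0$, shows that $g=A\varphi(k\psi_k)+O(k^{-3})$ uniformly. Since $G+A\varphi(k\psi_k)\,m\ge\varepsilon c_0m$, it follows that $G+gm\in\calH_k$ for large $k$.

Let $h_k$ be the density of the image of $\rho Am$ under $\psi_k$. The gradient of $\psi_k$ is bounded away from zero on the support of $A$. Hence the $h_k$ are bounded in $C^\infty$ and have a common compact support. Also $h_k(0)\to\int\rho^2\,d\nu_A$. Using $L(z_k,G)\ge u$ and $\int\ell_{z_k}g\,dm=0$, and then integrating by parts twice,
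\begin{align*}
\Lambda_k(z_k)-u&\ge\int_0^\infty t\,h_k(t)\,\varphi(kt)\,dt+O(k^{-3})\\
&=\frac1{k^2}\Bigl[\Psi(0)h_k(0)+\int_0^\infty(th_k)''\,\Psi(kt)\,dt\Bigr]+O(k^{-3}).
\end{align*}
The last integral is $O(1/k)$, because $\Psi$ has a bounded primitive. Finally, $\Psi(0)\int\rho^2\,d\nu_A\to\pi^2V/6$ as $\varepsilon\to0$. Choose $H_k\in\calH_k$ with $u(H_k)$ within $k^{-3}$ of the supremum.
\end{proof}

\begin{theorem}[Pattern histogram]\label{thm:N}
$u^N_M=u+\pi^2V/(6M^2)+o(M^{-2})$.
\end{theorem}

\begin{proof}
If $H$ agrees with $G$ on $\calP_M$, then
\begin{equation}\label{eq:cert}
u(H)\le L(z^*,H)\le\int(\ell_{z^*}+F_M)\,dH=u+\int(F_M-s_+)\,dG .
\end{equation}
Part (a) of Proposition~\ref{prop:approx} gives the upper bound. The laws in part (b) agree with $G$ on $\calP_M$ and give the lower bound.
\end{proof}

\begin{corollary}[Exchange rate and coarsening loss]\label{cor:rate}
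If $M'\sim3M^2/\pi^2$, then $(u^{\ex}_{M'}-u)/(u^N_M-u)\to1$. The loss at the upper endpoint from reducing $N$ to $T$ is $u^T_M-u^N_M=(V-\Vlow)/(2M)+o(1/M)$.
\end{corollary}

\begin{proof}
Combine Proposition~\ref{prop:ex} with Theorems~\ref{thm:T} and~\ref{thm:N}, and use $V>0$.
\end{proof}

\paragraph{Implication.} The exchangeable bound improves as extra prompts average out noise. Under sampling, the histogram also reveals enough about the noise to remove its first-order effect. What remains is the limited resolution of polynomials of degree $M$.

\section{Inference}

High-order moments are hard to estimate, so a finite sample may not deliver the whole gain. Suppose $n$ independent items are observed, and fix $\alpha\in(0,1)$. Call a bound $\hat u$ \emph{honest} if $\Prob_H\{\hat u\ge u(H)\}\ge1-\alpha$ for every law $H$ on $\Delta$, regular or not. Define the \emph{effective number of prompts} by
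\[
k=k(n,M)=\max\{l\le M:\ I_M(l)\le\log n\},\qquad I_M(l)=\sum_{i=0}^{l-1}\log\frac{M+i}{M-i}.
\]

\begin{theorem}[Efficient honest bounds]\label{thm:inference}
Let $M\to\infty$ and $\log n/\log M\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em,itemsep=1pt]
\item There is an honest $\hat u$ such that, for every regular $G$ and every $\varepsilon>0$,
\[
\Prob_G\Bigl\{\hat u-u\le(1+\varepsilon)\frac{\pi^2V}{6k^2}\Bigr\}\to1 .
\]
\item Every honest $\hat u$ satisfies, for every regular $G$ and every $\varepsilon>0$,
\[
\liminf\Prob_G\Bigl\{\hat u-u\ge(1-\varepsilon)\frac{\pi^2V}{6k^2}\Bigr\}\ge1-\alpha .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The histograms are sufficient, so we work with them. For $Q\sim m$, let $\calK F=\E[F(Q)\mid N]$. Its adjoint is $\calK^*\phi(q)=\E_q\phi(N)$. The operator $\calK^*\calK$ acts on $\calV_l$ as
\[
\lambda_l=\prod_{i=0}^{l-1}\frac{M-i}{M+D\tau+i}
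\]
\citep{Derriennic,KZ}. To see this, note that it is symmetric, and that the Dirichlet and multinomial moment formulas send a monomial of degree $l$ to $\lambda_l$ times itself plus lower-order terms. Thus $\lambda_l=0$ for $l>M$, and $e^{-D\tau}\le\lambda_le^{I_M(l)}\le1$ for $l\le M$.

Note that $k\to\infty$. Fix $\varepsilon'\in(0,1)$ and put $k_-=\lfloor(1-\varepsilon')k\rfloor$ and $k_+=\lceil(1+\varepsilon')(k+1)\rceil$. The function $I_M$ is convex with $I_M(0)=0$, so
\begin{equation}\label{eq:kpm}
e^{I_M(k_-)}\le n^{1-\varepsilon'},\qquad\lambda_{k_+}\le n^{-1-\varepsilon'} .
\end{equation}

\emph{(i)} To construct the bound, use the uniform reference law, $\tau=1$. Let $(Y_i)$ be an orthonormal basis of $\calP_M$ with $Y_i\in\calV_{l_i}$, and put $\phi_i=\calK Y_i/\lambda_{l_i}$. Then $\E_q\phi_i(N)=Y_i(q)$. The function $q\mapsto\E_q\phi_i(N)^2$ is a nonnegative member of $\calP_M$ with mean $1/\lambda_{l_i}$. By \eqref{eq:nik},
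\[
\Xi_l:=\max_q\sum_{l_i\le l}\E_q\phi_i(N)^2\le CM^Ce^{I_M(l)} .
\]

Let $k'$ be the largest $l\le M$ with $\Xi_l\le\alpha nM^{-7}$. With $\bar\phi_i$ denoting sample means, define
\[
\hat u=\sup\Bigl\{u(H):\ \sum_{l_i\le k'}\Bigl(\int Y_i\,dH-\bar\phi_i\Bigr)^2\le M^{-6}\Bigr\}.
\]
If no $l$ qualifies, set $\hat u=1$. By Markov's inequality, any true law satisfies the constraint with probability at least $1-\alpha/M$. So $\hat u$ is honest.

By \eqref{eq:kpm} and the growth condition on $n$, eventually $k'\ge k_-$. Suppose $G$ satisfies the constraint. Then for every admissible $H$, the uniformly bounded polynomial $\ell_{z^*}+F_{k_-}$ has integrals under $H$ and $G$ that differ by $O(M^{-3})$, by Cauchy--Schwarz. As in \eqref{eq:cert},
\[
\hat u\le u+\int(F_{k_-}-s_+)\,dG+O(M^{-3}).
\]
Apply Proposition~\ref{prop:approx}(a), use $k\le M$, and take $\varepsilon'$ small.

\emph{(ii)} Let $H=G+gm$ be the law of Proposition~\ref{prop:approx}(b) for degree $k_+$. Since $G\ge c_0m$ and $\Pi_{k_+}g=0$, the chi-square divergence of the law of $N$ under $H$ from its law under $G$ is at most
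\[
c_0^{-1}\|\calK g\|_2^2\le C\lambda_{k_+}\le Cn^{-1-\varepsilon'} .
\]
The total variation distance between the two $n$-item experiments therefore tends to zero. Honesty at $H$ gives $\Prob_G\{\hat u\ge u(H)\}\ge1-\alpha-o(1)$. Insert the lower bound on $u(H)$ and take $\varepsilon'$ small.
\end{proof}

\begin{remark}[Two regimes]
We have $k=M$ exactly when $n\ge\binom{2M-1}{M}$. So $4^M$ items suffice asymptotically for the full quadratic gain. If $\log n=o(M)$, then $I_M(l)\sim l^2/M$ in the relevant range and $k\sim\sqrt{M\log n}$. The best honest excess is then $\pi^2V/(6M\log n)$. This is a fraction $\pi^2/(3\log n)$ of the excess of the exchangeable bound computed from infinitely many items.
\end{remark}

\section{Illustration: two prompts to one model}

The preceding results are asymptotic, but sampling already has content at $M=2$. This section does not use Assumption~\ref{ass:regular}. Let $J=1$, $\bar p=\E R_{11}$ and $\sigma^2=\operatorname{Cov}(R_{11},R_{12})=\operatorname{Var}(P)$. The new terms below have the form of Cantelli's inequality.

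\begin{proposition}[Two prompts; sharp]\label{prop:two}
If $c<\bar p<a$, then $\theta\in\Theta^N_2$ if and only if
\[
\max\Bigl\{\frac{\bar p-c}{1-c},\ \frac{(\bar p-c)^2}{\sigma^2+(\bar p-c)^2}\Bigr\}\ \le\ \theta\ \le\ \min\Bigl\{\frac{\bar p}a,\ \frac{\sigma^2}{\sigma^2+(a-\bar p)^2}\Bigr\}.
\]
\end{proposition}

\begin{proof}
Calibration excludes $\theta\in\{0,1\}$. With $\xi=\operatorname{Cov}(X^*,P)$, the class means of $P$ are $\bar p+\xi/\theta$ and $\bar p-\xi/(1-\theta)$. Given class means in $[0,1]$, the variance of $P$ can take exactly the values from $\xi^2/[\theta(1-\theta)]$ to $\bar p(1-\bar p)$. Hence $\theta$ is feasible if and only if some $\xi$ satisfies
\[
\max\{\theta(a-\bar p),\,(1-\theta)(\bar p-c)\}\le\xi\le\min\bigl\{\theta(1-\bar p),\,(1-\theta)\bar p,\,\sigma\sqrt{\theta(1-\theta)}\bigr\}.
\]
Compare each term on the left with each term on the right.
\end{proof}

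The Beta-Binomial simulation of \citet{CRT} satisfies Assumption~\ref{ass:sampled}, with $P\sim0.65\,\mathrm{Beta}(4,1.5)+0.35\,\mathrm{Beta}(1.5,4)$. Here $\bar p=0.5682$ and $\sigma^2=0.0775$. At $a=b=0.70$, their sharp set from five exchangeable prompts is $[0.479,0.784]$. Proposition~\ref{prop:two} gives $[0.481,0.812]$. At the lower endpoint, two sampled prompts already improve on five exchangeable ones.

\section{Extension: separate prompts for each model}

Suppose each model receives its own $M$ independently drawn prompts. The number of calls is unchanged. Given the item, the counts $T_j$ are now independent Binomial$(M,P_j)$ variables. The data identify the moments of $P$ of degree at most $M$ \emph{in each coordinate}. Let $u^{\sep}_M$ be the supremum of $u(H)$ over laws with these moments, and put
\[
V^{\sep}=\int\max_{j}\,\beta_j^2P_j(1-P_j)\,d\nu .
\]

\begin{theorem}[Separate prompts]\label{thm:sep}
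$u^{\sep}_M=u+\pi^2V^{\sep}/(6M^2)+o(M^{-2})$.
\end{theorem}

\begin{proof}
We apply the proofs of Proposition~\ref{prop:approx} and Theorem~\ref{thm:N} on $[0,1]^J$. Replace $G$ by the law $G_P$ of $P$, total degree by maximal coordinate degree, and $m$ by a product of Beta$(\tau',\tau')$ laws. Replace $\Gamma$ by
\[
\Gamma^{\sep}=\max_j\Gamma_j,\qquad\Gamma_j(\psi)=p_j(1-p_j)(\partial_j\psi)^2 .
\]
Three inputs to those proofs need checking.

\emph{The density conditions.} Let $r=\prod_jp_j(1-p_j)$. The product law with margins $p$ has all entries at least $r$. So the fiber $\{P=p\}$ contains a relative ball of radius $r/2$ on which all entries are at least $r/2$. Integrating the Dirichlet density over this ball shows that $G_P\ge r^C\,dp/C$. This is the required domination for large $\tau'$. Near the margin, integration of $f$ over fibers gives a density that is continuous in the open cube. The margin measures are the images of those on $\Delta$, so they remain weakly continuous.

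\emph{Lemma~\ref{lem:res}.} Expand in products of Jacobi polynomials. Each product is an eigenfunction of the one-dimensional operator $\calL$ in every coordinate, and its supremum norm, when it is normalized in $L^2$, grows polynomially in its degree. For (a), run the argument in the coordinate of largest degree. For (b), split $A$ by a smooth partition of unity so that on each piece one fixed $j$ has $\Gamma_j(\psi)\ge1+\varepsilon/2$, and use that coordinate.

\emph{The choice of $\rho$.} The form $\Gamma^{\sep}$ obeys the same chain rule as $\Gamma$, and $\Gamma^{\sep}(s/\rho)=\Gamma^{\sep}(s)/\rho^2$ on the margin. There $\Gamma^{\sep}(s)$ is continuous, and it is positive because every $s_y\ne0$. Replace $\kappa$ by a smooth positive function whose ratio to $\Gamma^{\sep}(s)$ on the margin lies within $\varepsilon/2$ of one. The inequalities required of $\Gamma$ in both parts of Proposition~\ref{prop:approx} are preserved, and $\int\rho^2\,d\nu\to V^{\sep}$ as $\varepsilon\to0$.
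\end{proof}

The variance $v$ is $\sum_j\beta_j^2P_j(1-P_j)$ plus weighted covariances between models answering the same prompt. If those covariances are nonnegative on average over the margin, then $V^{\sep}\le V$, strictly when two models carry weight. If the $J$ variance contributions are also approximately equal along the margin, the gain is roughly a factor of $J$ or more.

\section{Practical recommendations}

\paragraph{Draw prompts afresh for each item.} Sampling with replacement from a fixed pool enforces Assumption~\ref{ass:sampled}. Reusing one short list for all items does not.

\paragraph{If models share prompts, keep the patterns.} Even when only individual accuracies are calibrated, the quadratic rate requires $N$ whenever two models contribute to the bound.

\paragraph{Choose the number of prompts with the number of items in mind.} Beyond roughly $\log_4n$ prompts, the effective number $k(n,M)$ falls below $M$, and it eventually grows like $\sqrt{M\log n}$.

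\section{Conclusion}

Random sampling of prompts restricts the latent mixture without restricting dependence across models. In a regular population it reduces the excess of the sharp bound from order $M^{-1}$ to order $M^{-2}$. When several contributing models share prompts, that change of order depends on recording their agreement within prompts.

The expansions hold for a fixed population, a fixed number of models and known calibration constants. They give no error estimate at a particular small $M$. The efficiency bound covers shared prompts with $n$ growing faster than every power of $M$. Its counterparts for smaller samples and for separate prompts remain open.

\end{document}
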